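\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RF}{\mathbb{R}}
\newcommand{\hX}{\hat{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\gn}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nrm}[1]{\bigl\Vert #1 \bigr\Vert}

\title{A Sharp Noise Threshold for Entropy Factorization\\
in Contracting Hidden Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

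\begin{document}
\maketitle

\begin{abstract}
We determine how much observation noise guarantees that a hidden Markov
process obeys the entropy inequalities of a product measure. Let the
emission laws range over a family of Kullback--Leibler diameter $D$, on
which some R\'enyi divergence of order greater than one is bounded. Then
the observed process satisfies approximate tensorization of entropy,
uniformly over all lengths and all countable-state underlying chains with
contraction coefficients at most $\theta$, if and only if $\theta e^D<1$.
For a fixed family, the best uniform constant is of order
$(1-\theta e^D)^{-2}$. The same threshold governs strong data processing
and, for Gaussian noise, the logarithmic Sobolev inequality. Without noise,
uniform tensorization fails for every $\theta>0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the concentration theory of product measures rests on the
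tensorization of entropy (see~\cite{ledoux}). For a random variable
$F\geq0$ with $F\log F$ integrable and any random element $Z$, write
\[
\Ent(F)=\E\Bigl[F\log\frac{F}{\E F}\Bigr],
\qquad
\Ent(F\gn Z)=\E\Bigl[F\log\frac{F}{\E[F\gn Z]}\Bigr].
\]
A process $X=(X_i)_{1\leq i\leq n}$ satisfies {\bf approximate
tensorization} with constant $K$ if
\begin{equation}
\label{eq:at}
\Ent(F)\ \leq\ K\sum_{i=1}^n\Ent(F\gn X_{\neq i})
\end{equation}
for all such $F=F(X)$, where $X_{\neq i}=(X_j)_{j\neq i}$. A real-valued
process satisfies the {\bf logarithmic Sobolev inequality} with constant
$K$ if
\begin{equation}
\label{eq:lsi}
\Ent(F)\ \leq\ \frac K2\,\E\,\frac{|\nabla F|^2}{F}
\end{equation}
whenever $F$ is also smooth and positive. Independent variables satisfy
(\ref{eq:at}), and independent Gaussians of unit variance satisfy
(\ref{eq:lsi}), with $K=1$. For dependent variables, the issue is whether
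$K$ stays bounded as $n$ grows.

Let $X$ be a hidden Markov process whose underlying chain $\hX$ has
contraction coefficients at most $\theta<1$. Kontorovich~\cite{kont06}
showed that the mixing estimates of the chain pass to $X$, and with them
the concentration bounds of~\cite{kontram,marton96,samson}. For example, if
$\varphi$ is $1$-Lipschitz in the normalized Hamming metric, then
\begin{equation}
\label{eq:kont}
\p\{|\varphi(X)-\E\varphi(X)|>t\}\ \leq\
2\exp\bigl(-n(1-\theta)^2t^2/2\bigr).
\end{equation}
The emission laws do not appear in (\ref{eq:kont}): the noise does no harm.
We ask whether it can do some good. Contraction does not give the chain
itself a bounded constant in (\ref{eq:at}), however small $\theta>0$ may be
(see \S\ref{sec:discussion}). Given $\hX$, on the other hand, the
observations are independent. How noisy must they be for $X$ to retain
(\ref{eq:at}) and (\ref{eq:lsi}) once the conditioning is removed?

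Two lines of work bear on this question. The first proves (\ref{eq:at})
under Dobrushin-type conditions~\cite{cmt,marton19}, spatial
mixing~\cite{cp}, spectral independence~\cite{clv} or curvature
conditions~\cite{cs}. These criteria control the law of some coordinates
given the others, including the later ones. A bound on $\theta$ controls
only the influence of the past, and it allows the transition probabilities
to vanish.

The second line treats the law of $X$ as a mixture. Logarithmic Sobolev
inequalities for Gaussian convolutions were proved
in~\cite{zim,ww,bgmz}. For a subgaussian mixing measure in fixed dimension,
Wang and Wang~\cite{ww} gave a sufficient noise level, which Block, Jia,
Polyanskiy and Rakhlin~\cite{bjpr} showed to be sharp. The closest result
to ours is that of Chen, Chewi and Niles-Weed~\cite{ccn}, who bound the
constant of a general mixture by moments of the $\chi^2$ divergences
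between its components. For noisy observations of a hidden binary sequence,
their bound is exponential in the Hamming diameter of its
support~\cite[\S4.5]{ccn}. For a typical Markov chain it is therefore
exponential in $n$.

In this paper we find the exact answer, in terms of $\theta$ and the
supremum $D$ of the Kullback--Leibler divergences between emission laws. We
assume that some R\'enyi divergence of order greater than one between these
laws is bounded. We show that if
\begin{equation}
\label{eq:threshold}
\theta e^D<1,
\end{equation}
then every nonnegative function of the two sequences satisfies
\begin{equation}
\label{eq:fac}
\Ent(F)\ \leq\ K\bigl(\Ent(F\gn\hX)+\Ent(F\gn X)\bigr),
\end{equation}
with $K$ equal to $(1-\theta e^D)^{-2}$ times a factor that depends only on
the emission family. This gives (\ref{eq:at}), and for Gaussian noise
(\ref{eq:lsi}). Two-state chains show that, for bounds uniform over the
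chain, neither the condition (\ref{eq:threshold}) nor the exponent $2$ can
be improved. For instance, suppose that a function of the chain, with values
in an interval of length $L$, is observed in standard Gaussian noise. Then
(\ref{eq:lsi}) holds uniformly exactly when $L^2<2\log(1/\theta)$.

Inequality (\ref{eq:fac}) also gives a strong data processing inequality
for a Markov input to a memoryless channel, with a constant independent of
$n$. For independent inputs this is classical~\cite{ag,rag}, while the
bound for arbitrary inputs degenerates exponentially in $n$~\cite{pw}. We
have not found the threshold (\ref{eq:threshold}) in the literature for any
of these inequalities.

\section{Factorizing entropy for hidden Markov processes}

\subsection{Definition of the model}
\label{sec:model}

The {\bf underlying} process $\hX=(\hX_i)_{1\leq i\leq n}$ is a Markov chain
on a countable set $\hat\calS$, with arbitrary initial law and transition
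kernels $p_i(\cdot\gn\cdot)$. Given $\hX$, the {\bf observations} $X_i$ are
independent, and $X_i$ has law $q_i(\cdot\gn\hX_i)$ on a standard Borel
space $\calS$. We write $\mu$ for the law of $\hX$, $\rho$ for the law of
$X$, and $\p$ for the joint law. For $i<j$, let $p_{ij}$ be the transition
kernel from time $i$ to time $j$. Its {\bf contraction coefficient} is
\[
\theta_{ij}=\sup_{u,u'\in\hat\calS}\ \frac12\sum_{v\in\hat\calS}
\bigl|p_{ij}(v\gn u)-p_{ij}(v\gn u')\bigr|.
\]

All the emission laws $q_i(\cdot\gn u)$ belong to a family $\calQ$ of at
least two mutually absolutely continuous probability measures. Throughout,
we assume that for some $\alpha\in(1,2]$,
\begin{equation}
\label{eq:H}
H=\sup_{q,q'\in\calQ}\int\Bigl(\frac{dq}{dq'}\Bigr)^{\alpha}dq'\ <\ \infty .
\end{equation}
The {\bf diameter} of $\calQ$ is then positive and finite:
\[
D=\sup_{q,q'\in\calQ}\KL(q\Vert q'),
\qquad
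\KL(q\Vert q')=\int\log\frac{dq}{dq'}\,dq .
\]
Condition (\ref{eq:H}) holds if $\calS$ is finite and the emission
probabilities are bounded away from zero. It also holds for the
{\bf Gaussian family} $\{N(b,1):0\leq b\leq L\}$, which has $D=L^2/2$.

\subsection{Statement of results}

\begin{thm}
\label{thm:main}
Assume (\ref{eq:H}). Let $m\geq1$, and suppose that
$\theta_{i,i+m}\leq\theta^m$ for $1\leq i\leq n-m$, where
$0\leq\theta<e^{-D}$. Then (\ref{eq:fac}) holds for every
$F=F(\hX,X)\geq0$ with $F\log F$ integrable, with
\[
K=\frac{A}{(1-\theta e^D)^2}.
\]
The constant $A$ depends only on $\alpha$, $H$, $D$ and $m$.
\end{thm}

\begin{rem}
The case discussed in \S\ref{sec:intro} is $m=1$. Larger values of $m$
cover chains that contract only after several steps. For an irreducible
aperiodic homogeneous chain on a finite set, $\theta_{i,i+m}^{1/m}$ tends
to the second largest modulus of an eigenvalue. The theorem therefore
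applies whenever that modulus is less than $e^{-D}$.
\end{rem}

\begin{cor}
\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}, and with the same $K$:
\begin{enumerate}
\item[(a)] $X$ satisfies (\ref{eq:at}).
\item[(b)] If $\calS=\RF$ and every member of $\calQ$ satisfies
(\ref{eq:lsi}) with constant $K_0$, then $X$ satisfies (\ref{eq:lsi}) with
constant $KK_0$.
\item[(c)] If $\mu'$ is any law on $\hat\calS^n$ and $\rho'$ is the
resulting law of the observations, then
\begin{equation}
\label{eq:sdpi}
\KL(\rho'\Vert\rho)\ \leq\ (1-1/K)\KL(\mu'\Vert\mu).
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
If $F=F(X)$, then $\Ent(F\gn X)=0$. Conditional independence gives
\[
\Ent(F\gn\hX)\leq\sum_i\Ent(F\gn\hX,X_{\neq i})\leq\sum_i\Ent(F\gn X_{\neq i}),
\]
which proves (a). For (b), apply the one-dimensional inequality to each
term of the middle sum. For (c), assume $\KL(\mu'\Vert\mu)<\infty$ and take
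$F=d\mu'/d\mu$. Then $\Ent(F\gn\hX)=0$ and
$\Ent(F\gn X)=\KL(\mu'\Vert\mu)-\KL(\rho'\Vert\rho)$.
\end{proof}

The extremal examples are Shiryaev's {\bf change-point
processes}~\cite{shir}. The chain has states $\{0,1\}$ and starts in state
$1$. At each step it stays there with probability $\theta$, and state $0$ is
absorbing. The two states emit fixed laws $q^0,q^1\in\calQ$. For this chain
$\theta_{ij}=\theta^{j-i}$.

\begin{thm}
\label{thm:sharp}
Assume (\ref{eq:H}) and let $0<\theta<1$. Let $K^*$ be the least constant
with which (\ref{eq:at}) holds for the change-point processes, for all $n$
and all $q^0,q^1\in\calQ$.
\begin{enumerate}
\item[(a)] If $\theta e^D<1$, then $K^*\geq A'(1-\theta e^D)^{-2}$, where
$A'>0$ depends only on $\alpha$, $H$ and $D$.
\item[(b)] If $\theta e^D\geq1$, then $K^*=\infty$, and there is no finite
$K$ with which (\ref{eq:sdpi}) holds for all these processes.
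\item[(c)] If $\theta e^D>1$, there is one pair $q^0,q^1$ for which the
best constant in (\ref{eq:at}) grows at least linearly in $n$.
\end{enumerate}
For the Gaussian family, the same statements hold with (\ref{eq:lsi}) in
place of (\ref{eq:at}).
\end{thm}

Since (\ref{eq:fac}) implies (\ref{eq:at}) with the same constant, these
lower bounds apply to (\ref{eq:fac}) too.

\subsection{Notational conventions}
\label{sec:notation}

The letters $c$ and $C$ denote positive constants that depend only on
$\alpha,H,D,m$ and may change from line to line. In particular, they never
depend on $\theta$. We write $Q(\varphi)=\int\varphi\,dQ$ and
$Q(\varphi;R)=\int_R\varphi\,dQ$. The norm $\Vert\cdot\Vert$ is that of
$L^2(\p)$, and $X_i^j=(X_i,\ldots,X_j)$. Put
\[
\Lambda=mD,\qquad \lambda=e^{\Lambda/4},\qquad \tau=1-1/\alpha,\qquad
\delta=1-\theta e^D,\qquad \gamma=\Lambda+\delta .
\]
Under the hypotheses of Theorem~\ref{thm:main} we have $0<\delta\leq1$ and
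$(\theta e^D)^m\leq1-\delta\leq e^{-\delta}$, so that
$\theta^m\leq e^{-\gamma}$.

Let $\calC$ be the set of countable mixtures of $m$-fold products of members
of $\calQ$. Both divergences in \S\ref{sec:model} are jointly convex, so
\begin{equation}
\label{eq:C}
\KL(Q\Vert Q')\leq\Lambda,
\qquad
\int\Bigl(\frac{dQ}{dQ'}\Bigr)^\alpha dQ'\leq H^m
\qquad(Q,Q'\in\calC).
\end{equation}
We shall use the Donsker--Varadhan inequality
\begin{equation}
\label{eq:dv}
r(\varphi)\ \leq\ \KL(r\Vert Q)+\log Q(e^\varphi)
\end{equation}
and the bound $\int(\sqrt{dr}-\sqrt{dQ})^2\leq\KL(r\Vert Q)$. Both hold for
arbitrary probability measures $r$ and $Q$.

Most of the proof concerns a single stretch of $m$ steps. A {\bf block} is a
pair of random variables $(W,Y)$, together with two functions $U$ and $V$
of $W$, such that:
\begin{itemize}
\item $W$ takes countably many values, and the law $Q_w$ of $Y$ given $W=w$
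lies in $\calC$;
\item the laws of $V$ given $U=u$ and given $U=u'$ are always within total
variation distance $e^{-\gamma}$.
\end{itemize}
One should think of $W$ as a segment of the hidden path, with endpoints $U$
and $V$, and of $Y$ as its output. While we discuss a single block, $\p$ and
$\E$ refer to its law. The law of $Y$ given any function of $W$ lies in
$\calC$, and so does the unconditional law $\p_Y$.

A {\bf tilt} of a block is a probability measure $\nu=F\cdot\p$, where
$F=F(W,Y)$ is bounded away from $0$ and $\infty$. We associate with it the
functions
\[
f=\E[F\gn U],\qquad a=\E[F\gn W],\qquad G=\E[F\gn Y],\qquad
g=\E[F\gn Y,V]/G ,
\]
and we define $J$, $B$ and the {\bf cost} $\eps$ of the tilt by
\begin{equation}
\label{eq:two}
F=aJ=GgB,
\qquad
\eps=\nu(\log J)+\nu(\log B).
\end{equation}
Thus $\eps=\Ent(F\gn W)+\Ent(F\gn Y,V)$.

\subsection{Proof of the factorization}
\label{sec:proof}

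The plan is to compare two filters for the current hidden state, one
computed under $\nu$ and one under $\p$. Their ratio is $f$ before a block
and $g$ after it. When the ratio is large and the cost is small, the hidden
transition raises its logarithm by about $\gamma$ or more, and the
observation lowers it by about $\Lambda$ or less. The ratio must return to
$1$ in the end, so the time it spends at large values is bounded by the
total cost (Lemma~\ref{lem:large}). Moderate values are then handled by a
variance contraction (Lemma~\ref{lem:moderate}).

Several ingredients have precedents. Relative entropy between filters was
studied by Clark, Ocone and Coumarbatch~\cite{coc}. A competition between
contraction by the transitions and expansion by the observations appears in
the filter stability theorem of McDonald and Y\"uksel~\cite{my}. Our use of
(\ref{eq:dv}) to pass between a component and a mixture is close
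to~\cite[Lemma~1]{ccn}. A factorization of the form (\ref{eq:fac}), between
spins and edges, was used for the Swendsen--Wang dynamics in~\cite{bcpsv}.

We begin with the consequences of (\ref{eq:C}).

\begin{lem}
\label{lem:overlap}
Let $Q,Q'\in\calC$ and $\varphi\geq0$.
\begin{enumerate}
\item[(a)] $Q(\varphi^\tau)\leq C\,Q'(\varphi)^\tau$.
\item[(b)] If $Q'(\varphi)\leq1$, then $Q(\varphi>t)\leq Ct^{-\tau}$ for all
$t>0$, and $Q(\varphi\leq\lambda)\geq c$.
\item[(c)] $\bigl(\int\sqrt{dQ\,dQ'}\bigr)^2\geq(1+c_0)e^{-\Lambda}$ for a
constant $c_0\in(0,1]$.
\item[(d)] If the probability measure $r$ has a bounded density with respect
to $Q$, and $0<s\leq1$, then
$\KL(r\Vert Q')\leq\Lambda+s+C\KL(r\Vert Q)/s$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is H\"older's inequality and (\ref{eq:C}), and it gives the first
claim of (b). For the second, $Q'(\varphi\leq\lambda)\geq1-1/\lambda$ by
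Markov's inequality. Now apply (a) to the indicator of this event, with $Q$
and $Q'$ exchanged.

Let $\ell=\log(dQ/dQ')$ and $z=(\Lambda-\ell)/2$. Then $Q(z)\geq0$, and (b)
with $\varphi=e^\ell$ gives $Q(z\geq3\Lambda/8)\geq c$. Since
$e^z\geq1+z+z_+^2/2$, we get
\[
\int\sqrt{dQ\,dQ'}=e^{-\Lambda/2}Q(e^z)\geq(1+c)e^{-\Lambda/2},
\]
which is (c).

By (\ref{eq:C}) and $Q(e^{-\ell})=1$, we have
$Q(e^{(\alpha-1)|\ell|})\leq H^m+1$. Taylor's formula then gives
$Q(e^{t\ell})\leq1+t\Lambda+Ct^2$ for $0<t\leq(\alpha-1)/2$. Hence
$r(\ell)\leq\Lambda+Ct+\KL(r\Vert Q)/t$ by (\ref{eq:dv}). To obtain (d),
take $t=cs$ and use $\KL(r\Vert Q')=\KL(r\Vert Q)+r(\ell)$.
\end{proof}

Part (b) of the next lemma is a known form of Markov
contraction~\cite{cohen}; we include its short proof.

\begin{lem}
\label{lem:var}
Consider a block.
\begin{enumerate}
\item[(a)] For bounded $\varphi=\varphi(W)$ and positive integrable
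$\psi=\psi(Y)$,
\[
(1+c_0)e^{-\Lambda}\Var(\varphi)\ \leq\
\E[\psi]\;\E\bigl[\Var(\varphi\gn Y)/\psi\bigr].
\]
\item[(b)] For bounded $\varphi=\varphi(V)$, we have
$\Var(\E[\varphi\gn U])\leq e^{-\gamma}\Var(\varphi)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Bayes' formula,
\[
\E\bigl[\Var(\varphi\gn Y)/\psi\bigr]
=\frac12\sum_{w,w'}\p(w)\p(w')\bigl(\varphi(w)-\varphi(w')\bigr)^2
\int\frac{dQ_w}{d\p_Y}\,\frac{dQ_{w'}}{d\p_Y}\,\frac{d\p_Y}{\psi}.
\]
By Cauchy--Schwarz, the integral is at least
$(\int\sqrt{dQ_w\,dQ_{w'}})^2/\E\psi$. So (a) follows from
Lemma~\ref{lem:overlap}(c).

For (b), the operator $\Pi\varphi=\E[\E[\varphi\gn U]\gn V]$ is self-adjoint
and nonnegative on functions of $V$, and it reduces oscillations by a factor
$e^{-\gamma}$. If $\E\varphi=0$ and $\Vert\varphi\Vert=1$, the spectral
theorem and Jensen's inequality give
$\langle\varphi,\Pi\varphi\rangle^k\leq\langle\varphi,\Pi^k\varphi\rangle
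\leq e^{-k\gamma}\osc\varphi$. Take $k$th roots and let $k\to\infty$.
\end{proof}

\begin{lem}
\label{lem:large}
There are a constant $M\geq1$ and a convex function
$\beta:\RF\to[0,\infty)$, both depending only on $\alpha,H,D,m$, such that
every tilt of every block satisfies
\[
c\,\delta\,\nu(f>M)\ \leq\
\nu\bigl(\beta(\log g)\bigr)-\nu\bigl(\beta(\log f)\bigr)+C\eps/\delta .
\]
\end{lem}

\begin{proof}
Let $\p_u$ and $\nu_u$ denote $\p$ and $\nu$ conditioned on $U=u$. Put
\[
\chi(t)=\log t+1/t-1\geq0,
\qquad
\eps_u=\nu_u\bigl(\chi(J)+\chi(B)\bigr).
\]
Since $\nu(1/J)=\nu(1/B)=1$, we have $\eps=\sum_u\nu(U=u)\,\eps_u$. Moreover
$\nu_u(1/J)=1$, so $\nu_u(\log J)\leq\eps_u$.

Fix $u$ with $x=\log f(u)\geq0$, and set
\[
\xi=\log g-x,\qquad \kappa=\tau/8,\qquad \zeta=\eps_u+e^{-2\kappa x}.
\]
Let $\tilde\nu_u=(a/f)\cdot\p_u$, so that $d\nu_u/d\tilde\nu_u=J$. Under
$\tilde\nu_u$, the variable $W$ has the same law as under $\nu_u$, and $Y$
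has conditional law $Q_W$. Consider the event
\[
\Omega=\{\lambda^{-1/2}\leq J\leq\lambda^{1/2},\ B\leq\lambda^{1/2}\}.
\]
Outside $\Omega$ we have $\chi(J)+\chi(B)\geq c$, and everywhere we have
$1/J\leq2\chi(J)+2$. Therefore
\begin{equation}
\label{eq:omega}
\nu_u(\Omega^c)+\tilde\nu_u(\Omega^c)\leq C\eps_u .
\end{equation}

\medskip\noindent
{\it Step 1: an event that is rare under $\p_u$ and typical under $\nu_u$.}
Let $R=\{g>e^{x/2}\}$. We claim that
\begin{equation}
\label{eq:R}
\p_u(R)\leq e^{-\gamma}+C\zeta,
\qquad
\nu_u(R^c)\leq C\zeta .
\end{equation}
Since $\E g=1$, we have $\p(R)\leq e^{-x/2}$. Given $V=v$, the event $R$
depends only on $Y$. So Lemma~\ref{lem:overlap}(a) gives
$\p_u(R\gn V=v)\leq C\,\p(R\gn V=v)^\tau$ whenever $\p_u(V=v)>0$. The laws of
$V$ under $\p_u$ and $\p$ are within total variation distance $e^{-\gamma}$.
Hence
\[
\p_u(R)\leq e^{-\gamma}+C\sum_v\p(V=v)\,\p(R\gn V=v)^\tau
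\leq e^{-\gamma}+C\,\p(R)^\tau,
\]
which gives the first claim.

On the event $R^c\cap\Omega\cap\{G\leq e^{x/4}\}$, the density
$d\nu_u/d\p_u=GgB/f$ is at most $\lambda^{1/2}e^{-x/4}$. Also, by
Lemma~\ref{lem:overlap}(b) with $Q'=\p_Y$,
\[
\nu_u\bigl(\Omega\cap\{G>e^{x/4}\}\bigr)
\leq\lambda^{1/2}\,\tilde\nu_u(G>e^{x/4})\leq Ce^{-\tau x/4}.
\]
Together with (\ref{eq:omega}), these bounds give the second claim.

\medskip\noindent
{\it Step 2: the mean of $\xi$.} By (\ref{eq:two}),
\[
\nu_u(\xi)=\KL(\nu_u\Vert\p_u)-\nu_u(\log G)-\nu_u(\log B).
\]
To bound the first term, restrict both measures to the partition
$\{R,R^c\}$. The binary entropy of $t$ is at most $2\sqrt t$, and
$\gamma\leq\Lambda+1$. For $\zeta\leq1$, (\ref{eq:R}) therefore gives
\[
\KL(\nu_u\Vert\p_u)\ \geq\
\nu_u(R)\log\frac1{e^{-\gamma}+C\zeta}-2\sqrt{\nu_u(R^c)}
\ \geq\ \gamma-C\sqrt\zeta .
\]
For $\zeta>1$ the final bound is trivial.

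Let $0<s\leq1$, and let $r_w$ be the law of $Y$ given $W=w$ under $\nu$. By
(\ref{eq:dv}) and Lemma~\ref{lem:overlap}(d),
\[
r_w(\log G)\leq\KL(r_w\Vert\p_Y)\leq\Lambda+s+C\KL(r_w\Vert Q_w)/s .
\]
The $\nu_u$-average of $\KL(r_W\Vert Q_W)$ is $\nu_u(\log J)$. Hence
$\nu_u(\log G)\leq\Lambda+s+C\eps_u/s$.

For $z\geq0$ we have $\chi(e^z)\geq z^2/(2+z)$. It follows that
$\log t\leq s+3\chi(t)/s$ for all $t>0$, and so
$\nu_u(\log B)\leq s+3\eps_u/s$. Finally, the term $C\sqrt\zeta$ is at most
$s+C\eps_u/s+Ce^{-\kappa x}$. Taking $s=\delta/6$ and recalling that
$\gamma-\Lambda=\delta$, we obtain
\begin{equation}
\label{eq:drift}
\nu_u(\xi)\ \geq\ \delta/2-Ce^{-\kappa x}-C\eps_u/\delta .
\end{equation}

\medskip\noindent
{\it Step 3: a jump of fixed size.} We claim that
\begin{equation}
\label{eq:spread}
\nu_u(\xi\geq\Lambda/4)\ \geq\ c-C\zeta .
\end{equation}
Let $E=\{a\geq\lambda^3f\}$, an event determined by $W$. On
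$E^c\cap\Omega$, the density $d\nu_u/d\p_u=aJ/f$ is at most
$\lambda^{7/2}$. Since $e^{-\gamma}\leq\lambda^{-4}$, the bounds
(\ref{eq:omega}) and (\ref{eq:R}) give
\[
\nu_u(E^c)\leq\lambda^{7/2}\p_u(R)+\nu_u(R^c)+\nu_u(\Omega^c)
\leq\lambda^{-1/2}+C\zeta .
\]
Thus $\tilde\nu_u(E)=\nu_u(E)\geq c-C\zeta$. By Lemma~\ref{lem:overlap}(b),
$Q_w(G\leq\lambda)\geq c$ for every $w$. So the event
$E'=E\cap\{G\leq\lambda\}\cap\Omega$ satisfies
\[
\nu_u(E')\geq\lambda^{-1/2}\,\tilde\nu_u(E')\geq c-C\zeta .
\]
On $E'$ we have $e^\xi=aJ/(fGB)\geq\lambda$, which proves
(\ref{eq:spread}).

\medskip\noindent
{\it Step 4: the choice of $\beta$.} For a number $x_0\geq0$, let $\beta$
vanish on $(-\infty,x_0]$ and have derivative $1-e^{-\kappa(x-x_0)}$ at
$x\geq x_0$. Suppose that $x\geq x_0$, and write
$\omega=e^{-\kappa(x-x_0)}\in(0,1]$. The function $\beta$ is convex, and
$\beta''\geq c\,\omega$ on $(x,x+\Lambda/4)$. Hence
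\[
\beta(x+\xi)-\beta(x)\ \geq\
(1-\omega)\,\xi+c\,\omega\,\ind_{\{\xi\geq\Lambda/4\}} .
\]
Now use (\ref{eq:drift}), (\ref{eq:spread}) and
$e^{-\kappa x}=\omega e^{-\kappa x_0}$. We get
\[
\nu_u\bigl(\beta(\log g)\bigr)-\beta(x)\ \geq\
(1-\omega)\,\delta/2+\omega\,(c-Ce^{-\kappa x_0})-C\eps_u/\delta ,
\]
with constants that do not depend on $x_0$. Fix $x_0$ so large that
$Ce^{-\kappa x_0}\leq c/2$. Since $\delta\leq1$, the right side is then at
least $c\,\delta-C\eps_u/\delta$, with a new $c$.

If instead $\log f(u)\leq x_0$, then
$\nu_u(\beta(\log g))-\beta(\log f(u))\geq0$. Averaging over $u$ proves the
lemma with $M=e^{x_0}$.
\end{proof}

\begin{lem}
\label{lem:moderate}
With $M$ as in Lemma~\ref{lem:large}, put $\bar g=g\wedge M$ and
\[
\sigma=\Var(f\wedge M),\qquad
\sigma'=\E\bigl[G\Var(\bar g\gn Y)\bigr],\qquad
\eps'=\eps+\nu(g>M).
\]
Then every tilt of every block satisfies
\[
\sigma\leq(1-c)\,\sigma'+C\eps',
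\qquad
\Ent(G)\leq C(\sigma'+\eps').
\]
\end{lem}

\begin{proof}
For nonnegative functions, write $\varphi\approx\psi$ if
$\nrm{\sqrt\varphi-\sqrt\psi}^2\leq C\eps'$. We may chain a bounded number
of such relations. They are also preserved by conditional expectation,
because $(\sqrt s-\sqrt t)^2$ is jointly convex in $(s,t)$.

\medskip\noindent
{\it Step 1: $F$ is close to a bounded function of $V$.} The squared
Hellinger distance is at most the relative entropy, so $a\approx F\approx
Gg$. Since $\E[Gg;g>M]=\nu(g>M)$, we also have $Gg\approx G\bar g$.

Conditioning on $V$ yields another block. Apply Lemma~\ref{lem:var}(a) to it,
with $\psi=1$. As $Gg$ is a function of $(Y,V)$, we find
\[
\E\Var(\sqrt a\gn V)\leq e^\Lambda\,\E\Var(\sqrt a\gn Y,V)
\leq e^\Lambda\nrm{\sqrt a-\sqrt{Gg}}^2\leq C\eps'.
\]
Thus the function $k=(\E[\sqrt a\gn V])^2$ satisfies $k\approx a$ and
$\E k\leq1$.

By Lemma~\ref{lem:overlap}(b), there is a constant $t\geq1$ such that
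$\p(G\leq t\gn V)\geq1/2$. Let $M'=4tM$. On $\{k>M',\,G\leq t\}$ we have
$G\bar g\leq k/4$. Therefore
\[
\E[k;k>M']\leq2\,\E[k;k>M',G\leq t]
\leq8\nrm{\sqrt k-\sqrt{G\bar g}}^2\leq C\eps'.
\]
Writing $\bar k=k\wedge M'$, we have shown that
\begin{equation}
\label{eq:chain}
F\approx a\approx\bar k\approx G\bar g .
\end{equation}

\medskip\noindent
{\it Step 2: contraction.} Define the constant $s\in(0,1)$ by
$(1+s)^4=1+c_0$. We have
\[
\Var(\bar k\gn Y)\leq(1+s)\,G^2\Var(\bar g\gn Y)
+(1+1/s)\,\E\bigl[(\bar k-G\bar g)^2\gn Y\bigr]
\]
and
\[
(\bar k-G\bar g)^2\leq2M'(1+G)\bigl(\sqrt{\bar k}-\sqrt{G\bar g}\bigr)^2 .
\]
Apply Lemma~\ref{lem:var}(a) with $\psi=G+s$, noting that $\E\psi=1+s$ and
$(1+G)/\psi\leq1/s$. With (\ref{eq:chain}), this gives
\begin{equation}
\label{eq:vark}
e^{-\Lambda}\Var(\bar k)\ \leq\ (1+s)^{-2}\sigma'+C\eps' .
\end{equation}
Let $k_0=\E[\bar k\gn U]$. Then $f\approx k_0$ by (\ref{eq:chain}), and so
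\[
\nrm{f\wedge M-k_0\wedge M}^2\leq4M\nrm{\sqrt f-\sqrt{k_0}}^2\leq C\eps' .
\]
By Lemma~\ref{lem:var}(b),
$\Var(k_0\wedge M)\leq\Var(k_0)\leq e^{-\Lambda}\Var(\bar k)$. Hence
\[
\sigma\leq(1+s)e^{-\Lambda}\Var(\bar k)+C\eps'\leq(1+s)^{-1}\sigma'+C\eps',
\]
which is the first assertion.

\medskip\noindent
{\it Step 3: the entropy of $G$.} We have $\E\bar k\leq1$, and
$\E\bar k\approx1$ by (\ref{eq:chain}). So (\ref{eq:vark}) gives
\[
\nrm{\sqrt{\bar k}-1}^2\leq\nrm{\bar k-1}^2
=\Var(\bar k)+(1-\E\bar k)^2\leq C(\sigma'+\eps').
\]
By (\ref{eq:chain}), the same bound holds for $\nrm{\sqrt a-1}^2$ and
$\nrm{\sqrt F-1}^2$, and hence for $\nrm{\sqrt G-1}^2$. Now
\[
\Ent(G)=\E[G\log G-G+1]\leq C\nrm{\sqrt G-1}^2+\nu(\log G;G>4).
\]
Apply (\ref{eq:dv}) to the measures $\nu$ and $a\cdot\p$ and the function
$\tau\ind_{\{G>4\}}\log G$. Then split according to whether $a\leq4$, and
use the bound $Q_w(G^\tau)\leq C$ from Lemma~\ref{lem:overlap}(a):
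\[
\tau\,\nu(\log G;G>4)\leq\eps+\E[aG^\tau;G>4]
\leq\eps+4\,\E[G;G>4]+C\,\E[a;a>4].
\]
Since $z\leq4(\sqrt z-1)^2$ for $z\geq4$, the right side is at most
$C(\sigma'+\eps')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By dominated convergence applied to $(F\wedge t)\vee t^{-1}$, and by
homogeneity, we may assume that $F$ is bounded away from $0$ and $\infty$
and that $\E F=1$. Let $\nu=F\cdot\p$ and
$\calE=\Ent(F\gn\hX)+\Ent(F\gn X)$.

Choose $N$ with $Nm>n$. Extend the chain by a fixed dummy state at time $0$
and at the times $n+1,\ldots,Nm$. At the latter times, draw independent
observations from a fixed member of $\calQ$. None of the entropies in
(\ref{eq:fac}) changes. For $1\leq i\leq N$, put
\[
W_i=\hX_{(i-1)m}^{im},\qquad Y_i=X_{(i-1)m+1}^{im},\qquad
U_i=\hX_{(i-1)m},\qquad V_i=\hX_{im}.
\]
Under $\p$ and given $Y_1^{i-1}$, these variables form a block. Indeed, the
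conditioning affects only the law of $U_i$. Moreover, either one of $U_i$,
$V_i$ is constant, or the kernel from $U_i$ to $V_i$ has contraction
coefficient at most $\theta^m\leq e^{-\gamma}$.

The law of $(W_i,Y_i)$ given $Y_1^{i-1}$ under $\nu$ is a tilt of this block.
For this tilt we have $f=f_{i-1}$, $g=f_i$ and $G=G_i$, where
\[
f_i=\frac{\E[F\gn Y_1^i,\hX_{im}]}{\E[F\gn Y_1^i]},
\qquad
G_i=\frac{\E[F\gn Y_1^i]}{\E[F\gn Y_1^{i-1}]} .
\]
The dummy states ensure that $f_0=f_N=1$.

Let $\eps_i$ be the cost of the $i$th tilt, averaged over $Y_1^{i-1}$ under
$\nu$. We claim that $\sum_i\eps_i\leq\calE$. Write $\KL[Z\gn Z']$ for the
$\nu$-average of the relative entropy between the laws of $Z$ given $Z'$
under $\nu$ and under $\p$. If $Z$ and $Z''$ are conditionally independent
given $Z'$ under $\p$, then convexity gives
$\KL[Z\gn Z']\leq\KL[Z\gn Z',Z'']$. By the Markov property, therefore,
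\begin{align*}
\eps_i&=\KL[Y_i\gn W_i,Y_1^{i-1}]+\KL[W_i\gn V_i,Y_1^i]\\
&\leq\KL[Y_i\gn\hX,Y_1^{i-1}]+\KL[W_i\gn W_{i+1}^N,X].
\end{align*}
By the chain rule, the first terms on the last line sum to
$\Ent(F\gn\hX)$, and the second terms sum to $\Ent(F\gn X)$. This proves the
claim.

Average Lemma~\ref{lem:large} over $Y_1^{i-1}$ under $\nu$, and sum over $i$.
The terms containing $\beta$ telescope to zero, leaving
\[
\sum_{i=0}^N\nu(f_i>M)\leq C\calE/\delta^2 .
\]
Next, let $\sigma_i=\nu\bigl(\Var(f_i\wedge M\gn Y_1^i)\bigr)$, where the
conditional variance is taken under $\p$. Then $\sigma_0=\sigma_N=0$. In the
$i$th block, the quantities $\sigma$ and $\sigma'$ of
Lemma~\ref{lem:moderate} average to $\sigma_{i-1}$ and $\sigma_i$. Summing
the first inequality of that lemma gives
\[
c\sum_i\sigma_i\leq C\sum_i\bigl(\eps_i+\nu(f_i>M)\bigr)\leq C\calE/\delta^2 .
\]
Summing the second then gives
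\[
\Ent\bigl(\E[F\gn X]\bigr)=\sum_i\nu(\log G_i)\leq C\calE/\delta^2 .
\]
Since $\Ent(F)=\Ent(F\gn X)+\Ent(\E[F\gn X])$, the theorem follows.
\end{proof}

\subsection{Proof of sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In this proof $m=1$, and $O(\cdot)$ refers to $n\to\infty$ with all other
parameters fixed. Put $h=\log(1/\theta)$ and $\ell=\log(dq^1/dq^0)$. Let $r$
be a probability measure that has a bounded density with respect to $q^1$,
or, for the Gaussian family, is a translate of $q^1$. In both cases
$r(\ell^2)$, $r(e^{-\ell})$ and $\KL(r\Vert q^0)$ are finite. We use the test
function $F=dr^{\otimes n}/d\rho$, and write $\E_r$ for expectation under
$r^{\otimes n}$.

Let $T$ be the last time at which the chain is in state $1$. Then
$\p(T=t)\leq\theta^{t-1}$, with equality for $t=n$. Hence
\[
\frac{d\rho}{d(q^1)^{\otimes n}}\leq\theta^{n-1}\sum_{t=1}^ne^{S_t},
\qquad
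S_t=\sum_{j=t+1}^n\bigl(h-\ell(X_j)\bigr).
\]
By Doob's inequality, $\E_r\max_tS_t\leq n(h-r(\ell))_++O(\sqrt n)$. It
follows that
\begin{equation}
\label{eq:entlow}
\Ent(F)=\KL(r^{\otimes n}\Vert\rho)\ \geq\ n\min\{h,r(\ell)\}-O(\sqrt n).
\end{equation}

Suppose now that $r(\ell)>h$. Then $\varrho=r(e^{z(h-\ell)})<1$ for some
$z\in(0,1]$. Let $\omega_i=\p(T<i\gn X_{\neq i})$, and let $S_t^{(i)}$ be the
sum $S_t$ with its $i$th term omitted. Comparing the posterior weight of each
$t<i$ with that of $t=n$, we get
\[
\omega_i\leq\min\Bigl\{1,\ e^h\sum_{t<i}e^{S_t^{(i)}}\Bigr\}
\leq e^h\sum_{t<i}e^{zS_t^{(i)}},
\qquad
\E_r\,\omega_i\leq\frac{e^h\varrho^{\,n-i}}{1-\varrho}.
\]
Under $\rho$, the law of $X_i$ given $X_{\neq i}$ is
$(1-\omega_i)q^1+\omega_iq^0$. By convexity of relative entropy,
\begin{equation}
\label{eq:sumup}
\sum_i\Ent(F\gn X_{\neq i})
\leq\sum_i\bigl(\KL(r\Vert q^1)+\E_r[\omega_i]\KL(r\Vert q^0)\bigr)
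=n\KL(r\Vert q^1)+O(1).
\end{equation}
From (\ref{eq:entlow}) and (\ref{eq:sumup}) we conclude that
\begin{equation}
\label{eq:Klow}
K^*\geq h/\KL(r\Vert q^1)\qquad\text{whenever }r(\ell)>h .
\end{equation}
Write $D_1=\KL(q^1\Vert q^0)=q^1(\ell)$. If $D>h$, choose a pair with
$D_1>h$ and take $r=q^1$. Then (\ref{eq:entlow}) and (\ref{eq:sumup}) prove
(c).

In general, take a pair with $D_1\geq D/2$, and let $E=\{\ell\leq D/4\}$.
Lemma~\ref{lem:overlap}(b) gives $q^1(E)\geq c$. For $0<s\leq1$, define
\[
dr=\bigl(1-s\ind_E+s\,q^1(E)\bigr)\,dq^1 .
\]
Then $r(\ell)=D_1+s\,q^1(D_1-\ell;E)$. Bounding relative entropy by the
$\chi^2$ divergence, we obtain
\begin{equation}
\label{eq:tilt}
r(\ell)\geq D_1+c_1s,
\qquad
\KL(r\Vert q^1)\leq s^2 ,
\end{equation}
for a constant $c_1>0$. We may take $D_1$ as close to $D$ as we wish. So
(\ref{eq:Klow}) gives $K^*\geq h/s^2$ for every $s\in(0,1]$ with
$c_1s>h-D$.

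If $h\leq D$, this shows that $K^*=\infty$. If $0<h-D<c_1$, it shows that
$K^*\geq Dc_1^2(h-D)^{-2}$, and in this range
$1-\theta e^D\geq e^{-c_1}(h-D)$. If $h-D\geq c_1$, then
$1-\theta e^D\geq1-e^{-c_1}$, and the bound $K^*\geq1$ from the case $n=1$
suffices. This proves (a) and the first claim of (b).

For the second claim of (b), let $\mu'$ be the point mass at
$(1,\ldots,1)$. Then $\KL(\mu'\Vert\mu)=(n-1)h$, and (\ref{eq:entlow}) with
$r=q^1$ gives $\KL(\rho'\Vert\rho)\geq n\min\{h,D_1\}-O(\sqrt n)$. When
$D\geq h$, the ratio of these two quantities can be made arbitrarily close
to $1$.

Finally, consider (\ref{eq:lsi}) for the Gaussian family. Take $q^0=N(0,1)$,
$q^1=N(L,1)$ and $r=N(L+s,1)$ with $0\leq s\leq1$. Then (\ref{eq:tilt})
holds with $D_1=D$ and $c_1=L$. Differentiating the mixture density gives
\[
\partial_i\log F=s+L\omega_i',
\qquad
\omega'_i=\p(T<i\gn X)\leq\min\Bigl\{1,\sum_{t<i}e^{S_t}\Bigr\}.
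\]
If $r(\ell)>h$, then $\sum_i\E_r\,\omega_i'=O(1)$ as before. Hence
\[
\frac12\,\E\,\frac{|\nabla F|^2}{F}
=\frac12\sum_i\E_r(s+L\omega_i')^2=n\KL(r\Vert q^1)+O(1).
\]
This replaces (\ref{eq:sumup}), and the rest of the argument is unchanged.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The change-point process shows where the threshold comes from. Each further
step in state $1$ costs $\log(1/\theta)$ in prior log-probability, and earns
up to $D$ in expected log-likelihood. When the gain exceeds the cost, a long
run is unlikely but easy to recognize, and only the observations near its end
matter for deciding whether it occurred. Such an event carries entropy
proportional to its length, which is more than the right side of
(\ref{eq:at}) can account for. Theorem~\ref{thm:main} says that, for given
$\theta$ and $\calQ$, no chain on any countable state space is worse than
these two-state chains by more than a constant factor.

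The noise is essential. For the change-point chain itself, take
$F=\ind_{\{\hX_n=1\}}$. Then $\Ent(F)=(n-1)\theta^{n-1}\log(1/\theta)$. Only
the last coordinate contributes to the right side of (\ref{eq:at}), and it
contributes $\theta^{n-1}\log(1/\theta)$. So the underlying process needs
$K\geq n-1$ for every $\theta\in(0,1)$. Below the threshold, the observed
process thus has a property that its underlying process lacks.

For a numerical example, take the binary symmetric channel with crossover
probability $1/4$, so that $D=\frac12\log3$. Approximate tensorization holds
uniformly for $\theta<1/\sqrt3\approx0.577$, and it fails from that value on.
The concentration bound (\ref{eq:kont}) shows no change at this point.

The threshold concerns the whole class of chains with a given $\theta$, and
an individual chain may do better. Mere positivity of the transition
probabilities does not help, however. For fixed $n$ and bounded $F$, both
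sides of (\ref{eq:at}) are continuous in the transition matrix. The lower
bounds on $K^*$ therefore persist when the supremum is taken over two-state
chains with strictly positive transitions.

We have not optimized the constant $A$, and our upper and lower bounds agree
only up to factors that depend on the emission family. Some dependence beyond
the size of $D$ is unavoidable in (\ref{eq:fac}). Take $n=1$ and
$\hat\calS=\calS=\{0,1\}$, with $q^1(1)=s$, $q^0(1)=e^{-1/s}$ and
$\p(\hX_1=1)=p=e^{-1/(2s)}$. As $s\to0$, the diameter tends to $1$. Yet
$F=\ind_{\{X_1=1\}}$ has $\Ent(F)\sim p/2$, while $\Ent(F\gn\hX)=o(p)$. It
remains open to find the best dependence on the emission family, and to
decide what replaces (\ref{eq:threshold}) when the underlying process mixes
exponentially but is not Markov.

\end{document}
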